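\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\del}{\mathrm{del}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\eps}{\varepsilon}

\title{Nonbinary Single-Deletion Correcting Codes Beyond the Tenengolts Bound and Their Synthesis Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In array-based DNA synthesis, the time needed to write a code is the length of a reference sequence that contains every codeword as a subsequence. Li, Yu, and Ge recently studied the minimum of this time over $q$-ary single-deletion correcting codes of length $n$ and size $\lfloor q^n/(nq^c)\rfloor$. They left open its leading term at $c=1$, where their bounds are about $(q+1)n/2$ and more than $(q-1/2)n$. They also left open whether such codes exist for any $c<1$. The value $c=1$ corresponds to the lower bound $q^n/(qn)$ of Tenengolts. In this paper, we improve that bound by a constant factor. For every fixed $q\geq3$, there is a constant $\delta_q>0$ such that single-deletion correcting codes of size at least $q^n/((q-\delta_q)n)$ exist for all sufficiently large $n$. Our construction partitions almost all sequences into codes, so it remains effective under a time constraint. We deduce that the minimum synthesis time at $c=1$ is $(q+1)n/2+\Theta(\sqrt n)$, and that the same holds for $c$ slightly below $1$. We also lower the $\sqrt n$ term of the known upper bound for every $c>1$. The constant $\delta_q$ that we obtain is very small, and all results are asymptotic.
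\end{abstract}

\section{Introduction}

Writing is the most expensive step of DNA data storage. A synthesis machine grows many strands at once by running through a reference sequence and offering one nucleotide in each cycle. The strands that it can produce are the subsequences of the reference, so a short reference limits the amount of data that can be written. Protection against deletions limits it further.

Lenz et al.~\cite{Lenz} determined the maximum information per cycle in this model. Chrisnata et al.~\cite{Chrisnata} added single-deletion correction by intersecting the synthesizable sequences with a code of Tenengolts~\cite{Tenengolts}. The work closest to ours is that of Li, Yu, and Ge~\cite{LYG}. They studied the minimum synthesis time $\tau_q^{\del}(n,M)$ of a $q$-ary single-deletion correcting code of length $n$ and size $M$. For fixed $q\geq3$ and $M_{n,c}=\lfloor q^n/(nq^c)\rfloor$, they showed that this time is $(q+1)n/2+O(\sqrt n)$ when $c>1$, and that no code exists for large $n$ when $c<\log_q(q-1)$. At $c=1$, the linear coefficient of their upper bound jumps to a value above $q-1/2$. They left open the true coefficient at $c=1$ and the existence of codes for $\log_q(q-1)\leq c<1$.

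Both questions lead to the maximum size $A_q(n)$ of a single-deletion correcting code. The binary Varshamov--Tenengolts (VT) codes are asymptotically optimal~\cite{Levenshtein}, even up to an exponentially small relative error~\cite{Chee}. For $q\geq3$, it is known that
\begin{align*}
\frac{q^n}{qn}\leq A_q(n)\leq\frac{q^n-q}{(q-1)(n-1)}.
\end{align*}
The upper bound, in this form, is due to Kulkarni and Kiyavash~\cite{KK}. The lower bound comes from the partition of all sequences into $qn$ codes that Tenengolts gave in 1984~\cite{Tenengolts}. The differential VT codes~\cite{NCS} form another partition with $qn$ parts. At $c=1$, averaging over such a partition leaves no room to discard the sequences that are slow to synthesize. Li, Yu, and Ge made room by gaining about $2^n/(qn)$ codewords, which is an exponentially small fraction of the code. As far as we know, the constant $1/q$ in the lower bound has not been improved for any fixed $q\geq3$.

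In this paper, we prove the following results for every fixed $q\geq3$ and all sufficiently large $n$. They involve a very small constant $\delta_q>0$, which we do not optimize.
\begin{enumerate}
\item[(i)] All but a vanishing fraction of the sequences can be partitioned into at most $(q-2\delta_q)n$ single-deletion correcting codes. In particular, $A_q(n)\geq q^n/((q-\delta_q)n)$.
\item[(ii)] Codes of size $M_{n,c}$ exist for every fixed $c>\log_q(q-\delta_q)$, and their minimum synthesis time is $(q+1)n/2+O(\sqrt n)$. At $c=1$ it is $(q+1)n/2+\Theta(\sqrt n)$. This settles the first question above and part of the second.
\item[(iii)] The upper bounds of~\cite{LYG} are not tight to their stated precision, either for fixed $c>1$ or for the sizes $\lfloor q^n/(nq^{s_n})\rfloor$ with $s_n\to\infty$ and $s_n=o(\ln n)$.
\end{enumerate}

The proof has two steps. As in~\cite{Cullina}, we regard a partition into codes as a graph coloring. In the first step, we design a checksum of Tenengolts type for which a certain short pattern survives whenever the checksum drops by one between confusable sequences. This lets us save a fraction of order $1/\ln n$ of the colors. The idea is related to Guichard's criterion for the circular chromatic number~\cite{Guichard}, by which a coloring can be compressed if the edges between consecutive colors form no directed cycle. In the second step, we fix a large length and carry its saving to all greater lengths by a recursive product. The product uses a Hamming check to locate the affected piece, as in constructions for the Hamming metric~\cite{Phelps,KP}. The pieces are synchronized by a locality-preserving hash for shifts, a notion studied by Boyle et al.~\cite{Boyle}.

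Section~\ref{sec:pre} fixes the notation and introduces the checksum. Section~\ref{sec:main} states the main results, and Section~\ref{sec:proof} proves them. Section~\ref{sec:con} describes what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

Throughout, $q\geq3$ is fixed and $\Sigma_q=\{0,\ldots,q-1\}$. Implicit constants depend only on $q$ unless a subscript indicates otherwise. We write $[i,j]=\{i,\ldots,j\}$ and $[n]=[1,n]$. For a subset $E$ of an abelian group, $2E=E+E$ and $4E=2E+2E$. Probabilities of properties of sequences refer to the uniform distribution.

Two distinct sequences $\bx,\bx'\in\Sigma_q^n$ are \emph{confusable} if they have a common subsequence of length $n-1$. Equivalently, after possibly interchanging them, there are indices $i\leq i'$ such that
\begin{align}
x'_p=x_p\quad(p\notin[i,i']),\qquad x'_{p+1}=x_p\quad(i\leq p<i').
\label{eq:conf}
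\end{align}
We call $i$ and $i'$ the \emph{endpoints}. By \eqref{eq:conf}, the restrictions of confusable sequences to an interval are equal or confusable. A \emph{single-deletion correcting code} is a subset of $\Sigma_q^n$ with no confusable pair.

\subsection{Problem Formulation}

\begin{definition}[\cite{LYG}]
The minimum synthesis time $\tau_q^{\del}(n,M)$ is the least length of a sequence over $\Sigma_q$ whose subsequences include a single-deletion correcting code of length $n$ and size $M$. The size $M$ is \emph{feasible} if such a code exists. Otherwise, $\tau_q^{\del}(n,M)=+\infty$.
\end{definition}

We put $M_{n,c}\triangleq\lfloor q^n/(nq^c)\rfloor$, $\mu_q\triangleq(q+1)/2$, and $\sigma_q^2\triangleq(q^2-1)/12$. The standard normal distribution function is denoted by $\Phi$.

\subsection{Tools and Basic Results}

\subsubsection{Alternating Sequence}
Let $L_q(n,T)$ be the number of length-$n$ subsequences of the first $T$ symbols of the periodic sequence $0,1,\ldots,q-1,0,1,\ldots$. By~\cite{Lenz} (see also \cite[Section III-A]{LYG}), $L_q(n,T)/q^n$ is the probability that a sum of $n$ independent uniform variables on $[q]$ is at most $T$. For fixed $\alpha\in(0,1)$, the central limit theorem gives
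\begin{align}
L_q\bigl(n,\lfloor\mu_qn+\sigma_q\Phi^{-1}(\alpha)\sqrt n\rfloor\bigr)=(\alpha+o(1))q^n.
\label{eq:clt}
\end{align}
We use two results of Li, Yu, and Ge.

\begin{lemma}[{\cite[Theorem 21(ii)]{LYG}}]\label{lem:lower}
For fixed $c>\log_q(q-1)$,
\begin{align*}
\tau_q^{\del}(n,M_{n,c})\geq\mu_qn+\sigma_q\Phi^{-1}\bigl((q-1)q^{-c}\bigr)\sqrt n-O_{q,c}(1).
\end{align*}
\end{lemma}

\begin{lemma}[{\cite[Lemma 29]{LYG}}]\label{lem:inv}
Let $a>0$ be fixed, $s_n\to\infty$, and $s_n=o(n)$. Put $I_q(\gamma)\triangleq\sup_\theta\{\theta\gamma-\ln(q^{-1}\sum_{j=1}^qe^{\theta j})\}$. Let $\gamma_n\in(1,\mu_q)$ solve $I_q(\gamma_n)=s_n\ln q/n$, and put $\theta_n\triangleq I_q'(\gamma_n)$. If $K_n=(a+o(1))q^{n-s_n}$ is an integer, then the least $T$ with $L_q(n,T)\geq K_n$ is
\begin{align*}
n\gamma_n+\frac{\frac12\ln(4\pi s_n\ln q)+\ln a+o(1)}{|\theta_n|}.
\end{align*}
\end{lemma}

\subsubsection{A Checksum of Tenengolts Type}
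Write $a\prec b$ if $a<b$ or $a=b=1$. Both $\prec$ and its negation are transitive. A position $p\in[n-1]$ is an \emph{ascent} of $\bx\in\Sigma_q^n$ if $x_p\prec x_{p+1}$, and a \emph{descent} otherwise. Let $d(\bx)$ be the number of descents. The \emph{level} $k_j(\bx)$ is the number of descents $p<j$.

\begin{definition}
Let $g(a)\triangleq(-a)\bmod q\in[0,q-1]$. For $\bx\in\Sigma_q^n$, define the integers
\begin{align*}
H(\bx)\triangleq\sum_{j=1}^nk_j(\bx)=\sum_{p\text{ descent}}(n-p),\qquad
h(\bx)\triangleq qH(\bx)+\sum_{j=1}^ng(x_j).
\end{align*}
\end{definition}

The special treatment of the pair $11$ and the choice of $g$ will matter in Lemma~\ref{lem:wall}. The next lemma is the usual argument behind the codes of~\cite{Tenengolts}, in the form that we need.

Cutting a sequence at its descents gives its \emph{ascending blocks}, which are nondecreasing and can repeat only the symbol $1$. Cutting it at its ascents gives its \emph{descending blocks}, which are nonincreasing and cannot repeat the symbol $1$. The blocks of each kind are numbered from left to right, starting at $0$.

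\begin{lemma}\label{lem:ins}
Let $n\geq2$, let $\bx\in\Sigma_q^n$ be obtained by inserting a symbol $a$ into $\by$, and put $\lambda=H(\bx)-H(\by)$. The binary sequence marking the descents of $\bx$ is obtained from that of $\by$ by inserting one bit. Moreover, one of the following holds.
\begin{enumerate}
\item[(I)] $0\leq\lambda\leq d(\by)$, and the ascending blocks of $\bx$ are those of $\by$ with $a$ added to block $\lambda$.
\item[(II)] $d(\by)<\lambda\leq n-1$, and the descending blocks of $\bx$ are those of $\by$ with $a$ added to block $n-1-\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i$ be the position of the inserted symbol. If it has two neighbors, then by transitivity at least one of its two comparisons with them agrees with the comparison between them in $\by$. Thus exactly one bit is inserted, next to position $i$. This is also clear when $i\in\{1,n\}$.

If the new bit is an ascent, all other symbols keep their levels, and $a$ joins ascending block $k_i(\bx)=\lambda$. If it is a descent, all other symbols keep their descending block numbers, and $a$ joins descending block $b=i-1-k_i(\bx)\in[0,n-2-d(\by)]$. In this case the last $n-i$ symbols each gain one level, so $\lambda=k_i(\bx)+n-i=n-1-b$.
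\end{proof}

\begin{corollary}\label{cor:conf}
If $\bx,\bx'\in\Sigma_q^n$ are confusable, then the following hold.
\begin{enumerate}
\item[(i)] $0<|h(\bx)-h(\bx')|<qn$ and $|d(\bx)-d(\bx')|\leq1$.
\item[(ii)] $h(\bx)-h(\bx')$ differs from $q(H(\bx)-H(\bx'))$ by less than $q$.
\item[(iii)] The differences $k_j(\bx)-k_j(\bx')$ all lie in $\{0,1\}$ or all lie in $\{0,-1\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\by$ be a common subsequence of length $n-1$. Then $h(\bx)-h(\by)=q\lambda+g(a)\in[0,qn-1]$. This number determines $\lambda$ and $a$, and these determine $\bx$ from $\by$ because blocks are sorted. Also, $d(\bx)-d(\by)\in\{0,1\}$. This gives (i) and (ii). The two descent sequences satisfy \eqref{eq:conf}. Hence, up to a common sign, each nonzero difference of their prefix sums is one fixed bit minus another bit, which gives (iii).
\end{proof}

\section{Main Results}\label{sec:main}

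\subsection{Codes Beyond the Tenengolts Bound}

Fix $\eps\triangleq10^{-5}$.

\begin{theorem}\label{the:size}
For every fixed $q\geq3$, there is $\delta_q\in(0,1/2)$ such that the following holds for all sufficiently large $n$. All but at most $n^{-5\eps}q^n$ sequences in $\Sigma_q^n$ can be partitioned into at most $(q-2\delta_q)n$ single-deletion correcting codes. In particular,
\begin{align*}
A_q(n)\geq\frac{q^n}{(q-\delta_q)n}.
\end{align*}
\end{theorem}

\subsection{Codes with Redundancy $\log_2n+c\log_2q$}

\begin{theorem}\label{the:off}
Let $q\geq3$ and $c>\log_q(q-\delta_q)$ be fixed. For all sufficiently large $n$, the size $M_{n,c}$ is feasible and
\begin{align*}
\tau_q^{\del}(n,M_{n,c})\leq\mu_qn+\sigma_q\Phi^{-1}\bigl((q-\delta_q)q^{-c}\bigr)\sqrt n.
\end{align*}
\end{theorem}

The upper bound in \cite[Theorem 21(iii)]{LYG} requires $c>1$ and has $q$ in place of $q-\delta_q$. In that range, Theorem~\ref{the:off} saves a number of cycles of order $\sqrt n$. For $c\leq1$, we have $(q-1)q^{-c}>1/2$, so the $\sqrt n$ term in Lemma~\ref{lem:lower} is positive. This gives the following corollary.

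\begin{corollary}\label{cor:c1}
For fixed $q\geq3$ and fixed $c$ with $\log_q(q-\delta_q)<c\leq1$, and in particular for $c=1$,
\begin{align*}
\tau_q^{\del}(n,M_{n,c})=\frac{q+1}{2}\,n+\Theta_{q,c}(\sqrt n).
\end{align*}
\end{corollary}

For the DNA alphabet, the minimum time at $c=1$ is therefore $2.5n+\Theta(\sqrt n)$. The upper bound in \cite[Theorem 22]{LYG} exceeds $3.5n$ for large $n$.

\subsection{Codes with Slowly Growing Excess Redundancy}

\begin{theorem}\label{the:high}
Let $q\geq3$ be fixed, $s_n\to\infty$, and $s_n=o(\ln n)$. With $\gamma_n$ and $\theta_n$ as in Lemma~\ref{lem:inv},
\begin{align*}
\tau_q^{\del}\Bigl(n,\Bigl\lfloor\frac{q^n}{nq^{s_n}}\Bigr\rfloor\Bigr)\leq n\gamma_n+\frac{\frac12\ln(4\pi s_n\ln q)+\ln(q-\delta_q)+o(1)}{|\theta_n|}.
\end{align*}
\end{theorem}

The lower and upper bounds in \cite[Theorem 18]{LYG} have the same form, with $q-1$ and $q$, respectively, in place of $q-\delta_q$.

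\section{Proofs of the Main Results}\label{sec:proof}

We prove Theorem~\ref{the:size} by induction on the length. The induction needs colorings that also behave well under shifts. For each length $n$, put
\begin{align*}
\nu_n\triangleq n^\eps,\qquad R_n\triangleq\lceil\nu_n^{15}\rceil,\qquad w_n\triangleq\lceil\nu_n^{45}\rceil.
\end{align*}
We omit the subscript when it is $n$.

\begin{definition}
Let $\bx,\bx'\in\Sigma_q^n$. The pair $(\bx,\bx')$ is \emph{aligned} if there is an integer $r$ with $|r|\leq R_n$ such that $x'_{j+r}=x_j$ for all $j\in[w_n+1,n-w_n]$. We write $\bx\to\bx'$ if there are integers $p,r,r'$ with $|r|,|r'|\leq R_n$ and $|r-r'|\leq1$ such that
\begin{align}
x'_{j+r}=x_j\quad(j<p),\qquad x'_{j+r'}=x_j\quad(j>p),
\label{eq:edit}
\end{align}
whenever both indices lie in $[n]$. Thus $\bx'$ arises from $\bx$ by a shift and at most one local edit.
\end{definition}

\begin{definition}
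Let $m\geq n$. An \emph{$(n,m)$-coloring} consists of a set of \emph{good} sequences in $\Sigma_q^n$ and a map $\varphi$ from this set to $\Z_m$ with the three properties below. The other sequences are \emph{bad}, and $\bx$ is \emph{fragile} if $\bx\to\bx'$ for some bad $\bx'$. In particular, bad sequences are fragile.
\begin{enumerate}
\item[(C1)] Confusable good sequences have different colors.
\item[(C2)] There is $E\subseteq\Z_m$ with $0\in E=-E$ and $|4E|\leq n^{0.9}$ such that $\varphi(\bx)-\varphi(\bx')\in E$ for every aligned pair of good sequences.
\item[(C3)] $\Prob\{\text{bad}\}\leq\nu_n^{-5}$ and $\Prob\{\text{fragile}\}\leq\nu_n^{-3}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:align}
If $(\bx,\bx')$ is an aligned pair in $\Sigma_q^n$ with shift $r$, then $d(\bx)-d(\bx')=O(w_n)$ and
\begin{align}
h(\bx)-h(\bx')=qr\,d(\bx)+qnb+e
\label{eq:align}
\end{align}
for some integers $b=O(w_n)$ and $e=O(w_n^2)$.
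\end{lemma}

\begin{proof}
A position $p\in[w+1,n-w-1]$ is a descent of $\bx$ if and only if $p+r$ is a descent of $\bx'$. There are $d(\bx)-O(w)$ such descents, and each contributes $r$ to $H(\bx)-H(\bx')$. Either sequence has $O(w)$ other descents, each of which contributes $n-O(w)$ or $O(w)$ to its value of $H$. The sums of $g$ differ by $O(w)$.
\end{proof}

\subsection{A Pattern That Survives a Unit Drop of the Checksum}

A position $p\in[2,n-q+1]$ is a \emph{wall} of $\bx\in\Sigma_q^n$ if $x_{p-1}=x_p=0$ and $p,\ldots,p+q-2$ are ascents. The $q-1$ symbols $x_{p+1},\ldots,x_{p+q-1}$ are then nonzero. They cannot be distinct elements of $[2,q-1]$, so $x_{p+1}=1$. For example, every substring consisting of two zeros followed by $q-1$ ones gives a wall.

\begin{lemma}\label{lem:wall}
If $\bx,\bx'$ are confusable and $h(\bx')=h(\bx)-1$, then every wall $p$ of $\bx$ is a wall of $\bx'$, and $k_p(\bx')=k_p(\bx)$.
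\end{lemma}

\begin{proof}
Let $\by$ be a common subsequence of length $n-1$. Let $(\lambda,a)$ and $(\lambda',a')$ describe the two insertions as in Lemma~\ref{lem:ins}. Then $q\lambda'+g(a')=q\lambda+g(a)-1$.

Suppose that $a\neq0$. Then $\lambda'=\lambda$, so $\bx'$ is obtained from $\bx$ by replacing $a$ with $a'$ in one block and sorting that block. The descents do not change. The zeros of the block occupy its first positions if it is ascending and its last positions if it is descending. None of them is removed, so every position holding a zero in $\bx$ holds a zero in $\bx'$. The claim follows.

Now suppose that $a=0$. Then $\lambda'=\lambda-1$ and $a'=1$. There are three cases.

\emph{Both insertions have type (I).} To pass from $\bx$ to $\bx'$, we remove a $0$ from ascending block $\lambda$ and add a $1$ to ascending block $\lambda-1$. Put $k=k_p(\bx)$. In $\bx$, block $k-1$ is the single symbol $x_{p-1}=0$, and block $k$ begins with $01$. We have $\lambda\neq k-1$, since $\by$ has no empty block. We also have $\lambda\neq k$, since otherwise blocks $k-1$ and $k$ of $\by$ would meet in the ascent $01$. Hence block $k-1$ keeps its content and position, and block $k$ is unchanged or gains a $1$. So $p$ remains a wall at level $k$.

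\emph{Both insertions have type (II).} Put $b=n-1-\lambda$. We remove a $0$ from descending block $b$ and add a $1$ to descending block $b+1$. Thus block $b+1$ of $\bx$ contains no $1$. Let $j$ be the number of the descending block of $\bx$ that ends with $x_{p-1}x_p=00$. Block $j+1$ contains $x_{p+1}=1$, so $b\neq j$. Therefore block $j$ of $\bx'$ also ends with $00$ at position $p$. Let $i$ be the last position of block $b$ in $\bx$. The only change in the comparisons is that the ascent at $i$ moves to $i-1$, so only the level $k_i$ changes. Since $x_i=0$ and $i\neq p$, we have $i\notin[p,p+q-2]$, and the claim follows.

\emph{The first insertion has type (II) and the second has type (I).} Then $\lambda=d(\by)+1$, so $\bx=\by0$. Since $x_{p+q-1}\neq0$, the position $p$ is a wall of $\by$ at the same level. The sequence $\bx'$ is obtained by adding a $1$ to the last ascending block of $\by$, which preserves walls and their levels.
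\end{proof}

For instance, when $q=3$, the sequences $00121$ and $00110$ are confusable and have checksums $20$ and $19$. Both have a wall at position $2$ and level $1$.

\subsection{Compressing the Checksum}

We now subtract from $h$ a small multiple of a function that follows $h$ on a large scale but never decreases when $h$ drops by one between confusable sequences. This shortens the range of checksum differences without merging neighboring values.

\begin{lemma}\label{lem:base}
There is $c_0>0$ such that, for all sufficiently large $n$, an $(n,m)$-coloring exists with $m\leq(1-c_0/\ln n)qn$.
\end{lemma}

\begin{proof}
Put $\zeta=q^{-q-1}/(4(q+1))$, $\ell=\lceil6\ln n/\zeta\rceil$, and $J=[w+1,n-w]$. Let $\bar d$ be the mean of $d$ on $\Sigma_q^n$. Let $W(\bx)$ be the set of walls of $\bx$, and put $W_j(\bx)=W(\bx)\cap[j-\ell,j+\ell]$. Call $\bx$ good if
\begin{align*}
|W_j(\bx)|\geq\zeta\ell\ \text{ for all }j\in J,\qquad|d(\bx)-\bar d|\leq n^{2/3}.
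\end{align*}

\emph{Property (C3).} An interval of $2\ell+1$ positions contains at least $\ell/(q+1)$ disjoint substrings of length $q+1$. Each equals $001\cdots1$ with probability $q^{-q-1}$. By the Chernoff bound, the interval has fewer than $2\zeta\ell$ walls with probability at most $e^{-\zeta\ell/2}\leq n^{-3}$. The variance of $d$ is $O(n)$. Hence, with probability $1-O(n^{-1/3})$, every such interval has at least $2\zeta\ell$ walls and $|d(\bx)-\bar d|\leq n^{2/3}/2$. Suppose that this holds and $\bx\to\bx'$. For $j\in J$, all but $O(1)$ walls of $\bx$ in $[j-r-\ell,j-r+\ell]$ give elements of $W_j(\bx')$, and $d$ changes by $O(R)$. So $\bx'$ is good, which proves (C3).

\emph{The coloring.} For good $\bx$ and $j\in J$, let $\bar k_j(\bx)$ be the average level of the walls in $W_j(\bx)$. Define
\begin{align*}
\Psi(\bx)\triangleq q\sum_{j\in J}\bar k_j(\bx)+\frac{6q\ell}{\zeta}|W(\bx)|.
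\end{align*}
Let $\bx,\bx'$ be confusable and good, with $G\triangleq h(\bx)-h(\bx')\geq1$. We claim that, for some constant $C_0\geq1$,
\begin{gather}
G-2qw-C_0\ell\leq\Psi(\bx)-\Psi(\bx')\leq G+C_0\ell,\label{eq:psi1}\\
\Psi(\bx)-\Psi(\bx')\leq0\quad\text{if }G=1.\label{eq:psi2}
\end{gather}

To prove \eqref{eq:psi1}, write $\bar k_j=k_j+e_j$. By Corollary~\ref{cor:conf}(ii), $H(\bx)\geq H(\bx')$. By part (iii), all differences $k_j(\bx)-k_j(\bx')$ then lie in $\{0,1\}$. Therefore
\begin{align*}
G-q-2qw\leq q\sum_{j\in J}\bigl(k_j(\bx)-k_j(\bx')\bigr)\leq G+q.
\end{align*}
The numbers of walls differ by $O(1)$, so it remains to show that $\sum_{j\in J}e_j$ differs by $O(\ell)$. This statement is symmetric in the two sequences, so we may assume \eqref{eq:conf}. We have $|e_j|\leq\ell$, and $e_j$ depends only on the symbols within distance $\ell+q$ of $j$. If $j$ is farther than $\ell+q+1$ from both endpoints, then $e_j(\bx)=e_j(\bx')$ for $j\notin[i,i']$ and $e_j(\bx)=e_{j+1}(\bx')$ for $j\in[i,i']$. These terms telescope to $O(\ell)$.

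Consider one of the $O(\ell)$ remaining indices $j$. After $O(1)$ elements are discarded, $W_j(\bx)$ and $W_j(\bx')$ can be matched by sending each $p$ to $p$ or $p+1$. Matched walls have levels differing by at most $2$. Both sets have at least $\zeta\ell$ elements, and their levels lie within $\ell+1$ of $k_j(\bx)$. Thus $e_j(\bx)-e_j(\bx')=O(1)$, and \eqref{eq:psi1} follows.

If $G=1$, Lemma~\ref{lem:wall} shows that $\bx'$ has all the walls of $\bx$, at the same levels, together with some number $\Delta\geq0$ of new walls. If $\Delta_j$ of the new walls lie in $W_j(\bx')$, then
\begin{align*}
|\bar k_j(\bx')-\bar k_j(\bx)|\leq\frac{2\ell\Delta_j}{\zeta\ell}=\frac{2\Delta_j}{\zeta}.
\end{align*}
Since $\sum_j\Delta_j\leq3\ell\Delta$, the first term of $\Psi$ decreases by at most $6q\ell\Delta/\zeta$. The second term increases by exactly this amount, which proves \eqref{eq:psi2}.

Put $\eta=1/(C_0\ell+2)$ and $F=h-\eta\Psi$. If $G=1$, then $F(\bx)-F(\bx')\geq1$ by \eqref{eq:psi2}. If $G\geq2$, then \eqref{eq:psi1} gives $F(\bx)-F(\bx')\geq2(1-\eta)-\eta C_0\ell=1$. Using $G<qn$ and the other half of \eqref{eq:psi1}, we obtain
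\begin{align*}
1\leq F(\bx)-F(\bx')\leq(1-\eta)qn+2qw+1.
\end{align*}
Hence (C1) holds for
\begin{align*}
m\triangleq\lceil(1-\eta)qn\rceil+2qw+2,\qquad\varphi(\bx)\triangleq\lfloor F(\bx)\rfloor\bmod m.
\end{align*}
As $\eta=\Theta(1/\ln n)$ and $w=o(n/\ln n)$, we have $n\leq m\leq(1-c_0/\ln n)qn$ for a suitable $c_0>0$.

\emph{Property (C2).} We have $F=(1-\eta)h+\eta(h-\Psi)$, where
\begin{align*}
h-\Psi=\sum_{j=1}^ng(x_j)+q\sum_{j\notin J}k_j-q\sum_{j\in J}e_j-\frac{6q\ell}{\zeta}|W|
\end{align*}
and $\sum_{j\notin J}k_j=wd+O(w^2)$. For an aligned pair of good sequences, each of these four terms differs by $O(w^2)$. By Lemma~\ref{lem:align},
\begin{align*}
\lfloor F(\bx)\rfloor-\lfloor F(\bx')\rfloor=(1-\eta)q(r\bar d+nb)+O(wn^{2/3})
\end{align*}
with integers $r,b=O(w)$. Let $E$ consist of the residues of all integers of this form. A sum of four such integers has the same form with constants four times as large. Thus $|4E|=O(w^3n^{2/3})\leq n^{0.9}$.
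\end{proof}

\subsection{A Product Construction}

To pass to longer sequences, we cut them into pieces at positions that move with the content. For a given length $n$, put $t\triangleq\lceil\nu^{14}\rceil$ and $D\triangleq\lceil\nu^{44}\rceil$.

For $\bz\in\Sigma_q^D$ and $p\in[0,D]$, let $S_p(\bz)$ be the number of zeros minus the number of ones among $z_1,\ldots,z_p$. The \emph{anchor} $\xi(\bz)$ is the least $p$ at which $S_p(\bz)$ attains its maximum $S^*$. For $B\in\{10,20\}$, call $\bz$ \emph{$B$-regular} if $S^*\geq\max\{S_0,S_D\}+BR$ and any two indices $p$ with $S_p\geq S^*-B$ differ by at most $t$. A $20$-regular sequence is $10$-regular. We say that $\bz'$ is \emph{$(r,e)$-close} to $\bz$ if $|r|\leq R$ and there is an integer $\kappa$ such that
\begin{align*}
|S_{p+r}(\bz')-S_p(\bz)-\kappa|\leq e\quad\text{whenever }p,p+r\in[0,D].
\end{align*}

\begin{lemma}\label{lem:anchor}
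For all sufficiently large $n$, the following hold.
\begin{enumerate}
\item[(i)] A sequence in $\Sigma_q^D$ is $20$-regular with probability $1-O(\nu^{-7})$.
\item[(ii)] Let $\bz$ be $10$-regular. If $\bz'$ is $(r,4)$-close to $\bz$, then $|\xi(\bz')-\xi(\bz)-r|\leq t$. If it is $(r,0)$-close, then $\xi(\bz')=\xi(\bz)+r$.
\item[(iii)] If $\bz$ is $20$-regular and $\bz'$ is $(r,4)$-close to $\bz$, then $\bz'$ is $10$-regular.
\end{enumerate}
\end{lemma}

The proof is given in the Appendix. The loss in the next lemma is polynomially small, whereas the saving in Lemma~\ref{lem:base} is only logarithmically small.

\begin{lemma}\label{lem:prod}
For all sufficiently large $n$, there is an integer $L$ with $n/(2\nu)\leq L\leq8n/\nu$ such that every $(L,m)$-coloring yields an $(n,m')$-coloring with
\begin{align*}
\frac{m'}{n}\leq\bigl(1+O(\nu^{-1/2})\bigr)\frac mL.
\end{align*}
\end{lemma}

\begin{proof}
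We first describe the construction and then verify (C1)--(C3).

\emph{Addresses.} Let $V=\mathbb F_2^v$ with $v=\lceil\log_2(4q)\rceil$. Let $U=\mathbb F_2^u$, where $u$ is the largest integer such that $N\triangleq2^{v+2u}\leq\nu$. We identify $V$ with the first factor of $V\times U\times U$. Let $\alpha_1,\ldots,\alpha_K$ be the elements of this group whose second and third components are both nonzero. Then $K=2^v(2^u-1)^2$, so
\begin{align}
\nu/8\leq K\leq\nu,\qquad1+\nu^{-1/2}\leq N/K\leq1+O(\nu^{-1/2}).
\label{eq:NK}
\end{align}
Let $\beta_j$ be $\alpha_j$ with its first and third components replaced by zero. None of the sets $V$, $\beta_j+V$, and $\alpha_j+\beta_j+V$ contains any of $\alpha_1,\ldots,\alpha_K$, and the last two do not contain $0$.

\emph{Cells and pieces.} Put $L=\lfloor(n-2w)/K\rfloor-2D$ and $o_j=w+(j-1)(L+2D)$. Then $L$ lies in the stated range and $\nu_L\geq\nu^{1-2\eps}$. In particular,
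\begin{align}
R_L\geq t+1,\qquad2D\leq w_L\leq w.
\label{eq:scales}
\end{align}
For $j\in[K]$, \emph{cell} $j$ is the interval $[o_j+1,o_j+L+2D]$. All cells lie in $[w+1,n-w]$. Cell $j$ contains three \emph{windows} of length $D$ and an \emph{interior}:
\begin{align*}
Q_j^0&=[o_j+1,o_j+D],&Q_j^1&=[o_j+2D+1,o_j+3D],\\
I_j&=[o_j+3D+1,o_j+L],&Q_j^2&=[o_j+L+1,o_j+L+D].
\end{align*}
The interval $Q_j^1\cup I_j\cup Q_j^2$ is its \emph{core}. The positions outside the cores form $K+1$ intervals $P_0,\ldots,P_K$, called \emph{margins}. Each has length $O(w)$, and $Q_j^0\subseteq P_{j-1}$.

For $\bx\in\Sigma_q^n$, let $\xi_j^0,\xi_j^1,\xi_j^2$ be the anchors of its restrictions to the three windows, and put $b_j(\bx)=(\xi_j^2-\xi_j^1)\bmod2$. The \emph{piece} $\bu_j(\bx)$ is the substring of length $L$ that starts at position $o_j+D+\xi_j^0+1$. It lies in cell $j$, covers the core, and avoids $Q_j^0$. Consequently, the pieces of a uniform sequence are independent and uniform.

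Fix an $(L,m)$-coloring $\varphi$ with its set $E$. Call $\bx$ good if all its windows are $10$-regular and there are no indices $j\neq j'$ with $\bu_j(\bx)$ bad and $\bu_{j'}(\bx)$ fragile. A good sequence has at most one bad piece. Let $d^*(\bx)$ be the number of descents of this piece, or $0$ if there is none.

\emph{Margin offsets.} Define
\begin{align*}
\chi(\bx)\triangleq\Bigl(\sum_j\xi_j^0,\ \sum_jj\xi_j^0,\ \sum_jj^2\xi_j^0,\ \sum_jh(\bx|_{P_j}),\ \sum_jjh(\bx|_{P_j})\Bigr)\in\Z^5.
\end{align*}
This vector depends only on the margins. Since $K,D\leq w$, it takes $O(w^{16})$ values. For $d\in[0,L-1]$, let $E_d\subseteq\Z_m$ consist of the residues of all integers $qrd+qLb+e$ allowed by Lemma~\ref{lem:align} at length $L$. Then $0\in E_d=-E_d$ and $|E_d|=O(w^4)$. Let $C_1w$ bound the difference of descent numbers in that lemma.

Since $w^{22}|4E|\leq w^{22}L^{0.9}<L\leq m$, we can greedily choose $\Gamma\subseteq\Z_m$ of size $w^{22}$ such that no difference of distinct elements of $\Gamma$ lies in $4E$. Every translate of $2E$ then contains at most one element of $\Gamma$. Next, we choose $\omega(\chi,d)\in\Gamma$ for all possible $\chi$ and $d$, so that
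\begin{align}
\omega(\chi,d)-\omega(\chi',d')\notin2E+E_d\quad\text{if }\chi\neq\chi'\text{ and }|d-d'|\leq C_1w.
\label{eq:omega}
\end{align}
This can also be done greedily. Each pair $(\chi,d)$ is constrained by $O(w^{17})$ other pairs, and each of them excludes $O(w^4)$ elements of $\Gamma$.

\emph{The coloring.} Extend $\varphi$ to bad pieces by $\varphi(\bu)=h(\bu)\bmod m$. Fix an injection $\pi:\Z_2\times\Z_2\times\Z_q\to V$. For good $\bx$ with pieces $\bu_j$, define
\begin{align*}
Y_j(\bx)&\triangleq\begin{cases}
b_j(\bx)\alpha_j,&\bu_j\text{ good},\\
\beta_j+\pi\bigl(b_j(\bx),\ d(\bu_j)\bmod2,\ \lfloor h(\bu_j)/m\rfloor\bmod q\bigr),&\bu_j\text{ bad},
\end{cases}\\
Y(\bx)&\triangleq\sum_{j=1}^KY_j(\bx),\qquad
f(\bx)\triangleq\sum_{j=1}^K\varphi(\bu_j)+\omega\bigl(\chi(\bx),d^*(\bx)\bigr)\in\Z_m.
\end{align*}
Number the $N$ possible values of $Y$ by $0,\ldots,N-1$. Put $m'=Nm$, and give $\bx$ the color $Y(\bx)+Nf(\bx)\in\Z_{m'}$. This color determines both $Y(\bx)$ and $f(\bx)$. Since $n-O(\sqrt n)\leq KL\leq n$, equation \eqref{eq:NK} gives $m'\geq NL\geq n$ and the stated upper bound on $m'/n$.

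\emph{Property (C1).} Let $\bx,\bx'$ be distinct good sequences satisfying \eqref{eq:conf}, with $Y(\bx)=Y(\bx')$. We show that $f(\bx)\neq f(\bx')$.

Each window of $\bx'$ is $(0,2)$-close to the same window of $\bx$, so their anchors differ by at most $t$. A window disjoint from $[i,i']$ keeps its anchor. For a window contained in $[i,i'-1]$, the anchor increases by exactly one, by Lemma~\ref{lem:anchor}(ii). It follows that a cell containing no endpoint has the same piece and the same bit $b_j$ in both sequences. If cell $j$ contains exactly one of two distinct endpoints, then \eqref{eq:conf} and \eqref{eq:scales} give both $\bu_j(\bx)\to\bu_j(\bx')$ and $\bu_j(\bx')\to\bu_j(\bx)$.

There is at most one index $j$ for which $\bu_j(\bx)$ or $\bu_j(\bx')$ is bad. Otherwise, $\bu_j(\bx)$ and $\bu_{j'}(\bx')$ would be bad for some $j\neq j'$, while $\bu_j(\bx')$ and $\bu_{j'}(\bx)$ would be good. Each of the two cells would then contain one endpoint. So $\bu_{j'}(\bx)$ would be fragile, contrary to the goodness of $\bx$.

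At most two of the differences $Y_j(\bx)-Y_j(\bx')$ are nonzero. Such a difference lies in $\{0,\alpha_j\}$ if both pieces are good, in $V$ if both are bad, and in $\beta_j+V$ or $\alpha_j+\beta_j+V$ if exactly one is bad. By the choice of the addresses and the preceding paragraph, two nonzero differences cannot cancel. Hence all of them vanish. In particular, $b_j(\bx)=b_j(\bx')$ for every $j$. Moreover, if a piece is bad in one sequence, it is bad in both, with the same argument of $\pi$.

\emph{Case 1: The sequences agree on all margins.} Then all anchors $\xi_j^0$ agree. So $[i,i']$ cannot meet two cores, because a window $Q_j^0$ between them would change its anchor. Thus the sequences differ only inside one core. The corresponding pieces $\bu,\bu'$ are confusable, and all other pieces agree.

If $\bu,\bu'$ are good, then $\varphi(\bu)\neq\varphi(\bu')$ by (C1) at length $L$. If they are bad, then $d(\bu)$ and $d(\bu')$ have the same parity, so they are equal by Corollary~\ref{cor:conf}(i). In this case, $\varphi(\bu)=\varphi(\bu')$ and the third argument of $\pi$ would give $h(\bu)\equiv h(\bu')\pmod{qm}$. This is impossible, since $0<|h(\bu)-h(\bu')|<qL\leq qm$. In both cases, $\chi$ and $d^*$ agree and $\varphi(\bu)\neq\varphi(\bu')$. Therefore $f(\bx)\neq f(\bx')$.

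\emph{Case 2: The sequences differ on some margin.} We first show that $\chi(\bx)\neq\chi(\bx')$. The difference $\xi_j^0(\bx')-\xi_j^0(\bx)$ is $0$ for windows disjoint from $[i,i']$. It is $1$ for all other windows, except possibly the first and the last of them. So these differences, with zeros ignored, change sign at most twice. If they are not all zero, some real polynomial in $j$ of degree at most two has the sign of the $j$th difference whenever that difference is nonzero. Then one of the first three coordinates of $\chi$ differs.

If the differences are all zero, no window $Q_j^0$ lies in $[i,i'-1]$. Hence $[i,i']$ meets at most two margins. By Corollary~\ref{cor:conf}(i), exactly one or two of the numbers $h(\bx|_{P_j})-h(\bx'|_{P_j})$ are nonzero. Then one of the last two coordinates of $\chi$ differs.

Next, no endpoint lies in an interior $I_j$. Otherwise, the other endpoint would lie outside core $j$, since the sequences differ on a margin. One of $Q_j^1,Q_j^2$ would then be disjoint from $[i,i']$, and the other would lie in $[i,i'-1]$. This would give $b_j(\bx)\neq b_j(\bx')$.

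Thus each interior is either unchanged or shifted by one position. The anchors $\xi_j^0$ differ by at most $t$, so \eqref{eq:scales} shows that every pair $(\bu_j(\bx),\bu_j(\bx'))$ is aligned at length $L$. At most two of these pairs consist of different pieces. By (C2) at length $L$ and Lemma~\ref{lem:align},
\begin{align*}
\sum_j\bigl(\varphi(\bu_j(\bx))-\varphi(\bu_j(\bx'))\bigr)\in2E+E_{d^*(\bx)},\qquad|d^*(\bx)-d^*(\bx')|\leq C_1w.
\end{align*}
The set $2E+E_{d^*(\bx)}$ is symmetric, so \eqref{eq:omega} gives $f(\bx)\neq f(\bx')$.

\emph{Property (C2).} Let $(\bx,\bx')$ be an aligned pair of good sequences with shift $r$. Every window of $\bx'$ is $(r,0)$-close to that of $\bx$, so every anchor increases by $r$. Hence the pieces, the bits $b_j$, and $Y$ agree. The colors therefore differ by an element of $E'\triangleq\{N(\gamma-\gamma'):\gamma,\gamma'\in\Gamma\}$, and $|4E'|\leq|\Gamma|^8=w^{176}\leq n^{0.9}$.

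\emph{Property (C3).} By Lemma~\ref{lem:anchor}(i), all windows are $20$-regular with probability $1-O(\nu^{-6})$. Since the pieces are independent,
\begin{align*}
\Prob\{\bx\text{ bad}\}\leq O(\nu^{-6})+K^2\nu_L^{-5}\nu_L^{-3}=O(\nu^{-6+16\eps})\leq\nu^{-5}.
\end{align*}
Now suppose that all windows of $\bx$ are $20$-regular and that $\bx\to\bx'$, with $p,r,r'$ as in \eqref{eq:edit}. A window of $\bx'$ is $(r,0)$-close to that of $\bx$ if it lies to the left of $p$, and $(r',0)$-close if it lies to the right. If it contains $p$, it is $(r,4)$-close. Indeed, replacing $x_p$ by at most two symbols changes the later partial sums by at most $3$, and replacing $r'$ by $r$ costs at most $1$.

By Lemma~\ref{lem:anchor}, all windows of $\bx'$ are $10$-regular, and every cell not containing $p$ keeps its piece. If cell $j$ contains $p$, then $\bu_j(\bx)\to\bu_j(\bx')$, with shifts at most $t+1\leq R_L$ in absolute value.

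If $\bx'$ is bad, it must therefore have a bad piece $\bu_j(\bx')$ and a fragile piece $\bu_{j'}(\bx')$ with $j\neq j'$. If cell $j$ does not contain $p$, then $\bu_j(\bx)$ is bad. Otherwise, both $\bu_j(\bx)$ and $\bu_{j'}(\bx)=\bu_{j'}(\bx')$ are fragile. Hence
\begin{align*}
\Prob\{\bx\text{ fragile}\}\leq O(\nu^{-6})+K\nu_L^{-5}+K^2\nu_L^{-6}=O(\nu^{-4+12\eps})\leq\nu^{-3},
\end{align*}
which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{the:size}}

\begin{proof}[Proof of Theorem \ref{the:size}]
Choose an integer $n_1$, and put $\rho\triangleq c_0/(2\ln n_1)$. We take $n_1$ so large that Lemma~\ref{lem:base} holds for all $n\geq\sqrt{n_1}$ and $n_1^{-\eps/6}\leq\rho<1/q$. We also require that, for every $n>n_1$, Lemma~\ref{lem:prod} holds with
\begin{align*}
\sqrt n\leq L<n,\qquad L^{-\eps/3}\geq2n^{-\eps/3},\qquad\frac{m'}n\leq(1+n^{-\eps/3})\frac mL.
\end{align*}
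We claim that, for every $n\geq\sqrt{n_1}$, there is an $(n,m)$-coloring with
\begin{align*}
m\leq(1-\rho-n^{-\eps/3})qn.
\end{align*}
For $n\leq n_1$, this follows from Lemma~\ref{lem:base}, since $c_0/\ln n\geq2\rho\geq\rho+n^{-\eps/3}$. For $n>n_1$, the induction hypothesis at length $L$ and Lemma~\ref{lem:prod} give
\begin{align*}
\frac{m'}{qn}\leq(1+n^{-\eps/3})(1-\rho-2n^{-\eps/3})\leq1-\rho-n^{-\eps/3}.
\end{align*}
This proves the claim.

Put $\delta_q\triangleq q\rho/2$. By (C1), the color classes are single-deletion correcting codes, and there are at most $(q-2\delta_q)n$ of them. By (C3), they cover all but at most $n^{-5\eps}q^n$ sequences. For large $n$, the largest class has at least $q^n/((q-\delta_q)n)$ elements.
\end{proof}

\subsection{Proofs of Theorems \ref{the:off} and \ref{the:high}}

Intersect the codes of Theorem~\ref{the:size} with the set of subsequences of the alternating reference of length $T$. By the pigeonhole principle, for all sufficiently large $n$,
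\begin{align}
L_q(n,T)\geq(q-2\delta_q)nM+n^{-5\eps}q^n\quad\Longrightarrow\quad\tau_q^{\del}(n,M)\leq T.
\label{eq:pigeon}
\end{align}

\begin{proof}[Proof of Theorem \ref{the:off}]
Put $\alpha=(q-\delta_q)q^{-c}\in(0,1)$ and $T=\lfloor\mu_qn+\sigma_q\Phi^{-1}(\alpha)\sqrt n\rfloor$. By \eqref{eq:clt},
\begin{align*}
L_q(n,T)-(q-2\delta_q)nM_{n,c}\geq(\delta_qq^{-c}-o(1))q^n.
\end{align*}
This exceeds $n^{-5\eps}q^n$ for large $n$, so \eqref{eq:pigeon} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:high}]
Let $T$ be the least integer with $L_q(n,T)\geq\lceil(q-\delta_q)q^{n-s_n}\rceil$. Since $s_n=o(\ln n)$, we have $n^{-5\eps}q^n\leq\delta_qq^{n-s_n}$ for large $n$. Hence \eqref{eq:pigeon} applies with $M=\lfloor q^n/(nq^{s_n})\rfloor$. Lemma~\ref{lem:inv} with $a=q-\delta_q$ gives the stated expression for $T$.
\end{proof}

\section{Conclusion}\label{sec:con}

For every fixed $q\geq3$, the Tenengolts bound $q^n/(qn)$ can be exceeded by a constant factor for all sufficiently large $n$. As a result, the linear coefficient of the minimum synthesis time does not jump at $c=1$, and the lower bound of~\cite{LYG} is attained there up to a term of order $\sqrt n$.

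Our constant $\delta_q$ is very small, the required lengths are far beyond practical ones, and we do not give an efficient encoder. The feasibility of $M_{n,c}$ for $\log_q(q-1)\leq c<\log_q(q-\delta_q)$ is not decided here. Neither is the exact coefficient of $\sqrt n$ in Corollary~\ref{cor:c1}. A partition of almost all sequences into $(q-1+o(1))n$ codes would show that the coefficient in Lemma~\ref{lem:lower} is the true one.

\appendices
\section{Proof of Lemma \ref{lem:anchor}}

\begin{proof}
For part (i), $S_p$ is a symmetric random walk whose steps are $1$ and $-1$ with probability $1/q$ each, and $0$ otherwise. Since $q\geq3$, the characteristic function $1-2(1-\cos\theta)/q$ of a step has absolute value at most $e^{-c_1\theta^2}$ on $[-\pi,\pi]$, for some $c_1>0$. By Fourier inversion, $\Prob\{S_j=b\}=O((j+1)^{-1/2})$ uniformly in $b$. For bounded $b$ and $b'$, we have $\cos b\theta-\cos b'\theta=O(\theta^2)$, and so
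\begin{align*}
\Prob\{S_j=b\}-\Prob\{S_j=b'\}=O\bigl((j+1)^{-3/2}\bigr).
\end{align*}
For integers $A\geq0$ and $b\leq A$, the reflection principle gives
\begin{align*}
\Prob\Bigl\{\max_{p\leq j}S_p\leq A,\ S_j=b\Bigr\}=\Prob\{S_j=b\}-\Prob\{S_j=2A+2-b\}.
\end{align*}
Summing over $b$, we obtain
\begin{gather}
\Prob\Bigl\{\max_{p\leq j}S_p\leq A\Bigr\}=\Prob\{-A-1\leq S_j\leq A\}=O\Bigl(\frac{A+1}{\sqrt{j+1}}\Bigr),\label{eq:w1}\\
\Prob\Bigl\{\max_{p\leq j}S_p\leq20,\ S_j\geq-20\Bigr\}=O\bigl((j+1)^{-3/2}\bigr).\label{eq:w2}
\end{gather}
Apply \eqref{eq:w1} to the walk and to its reversal. This shows that the first condition of $20$-regularity fails with probability $O(R/\sqrt D)=O(\nu^{-7})$.

Suppose that $S_p$ and $S_{p+j}$ are both at least $S^*-20$. Then the walk read backward from $p$ and the walk read forward from $p+j$ both rise by at most $20$. The part between them satisfies the event in \eqref{eq:w2}. These three parts are independent. Hence the second condition fails with probability at most a constant times
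\begin{align*}
\sum_{j>t}j^{-3/2}\sum_{p=0}^{D-j}\frac1{\sqrt{(p+1)(D-j-p+1)}}=O(t^{-1/2})=O(\nu^{-7}).
\end{align*}

For parts (ii) and (iii), let $\bz$ be $B$-regular and let $\bz'$ be $(r,4)$-close to it. Write $S_p=S_p(\bz)$ and $S'_p=S_p(\bz')-\kappa$. Every maximizer of $S$ lies in $[BR,D-BR]$, so $\max S'\geq S^*-4$. The steps have absolute value at most one. Therefore, if $p\in\{0,D\}$, or if $p\in[0,D]$ and $p-r\notin[0,D]$, then
\begin{align}
S'_p\leq\max\{S_0,S_D\}+R+4\leq S^*-(B-1)R+4.
\label{eq:w3}
\end{align}
Let $p$ be any index with $S'_p\geq\max S'-(B-10)$. Then $S'_p\geq S^*-B+6$. For large $n$, equation \eqref{eq:w3} forces $p-r\in[0,D]$, and closeness gives $S_{p-r}\geq S^*-B$. By regularity, all such indices $p$ are within $t$ of each other and of $\xi(\bz)+r$.

Taking $B=10$ gives the first statement of (ii). If $\bz'$ is $(r,0)$-close, the same argument shows that the maximizers of $S'$ are exactly those of $S$ shifted by $r$, which gives the second. Taking $B=20$ gives the second condition of $10$-regularity for $\bz'$. The first condition follows from \eqref{eq:w3}, since $\max S'-\max\{S'_0,S'_D\}\geq19R-8\geq10R$. This proves (iii).
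\end{proof}

\begin{thebibliography}{99}

\bibitem{Lenz}
A.~Lenz, Y.~Liu, C.~Rashtchian, P.~H. Siegel, A.~Wachter-Zeh, and E.~Yaakobi, ``Coding for efficient DNA synthesis,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2020.

\bibitem{Chrisnata}
J.~Chrisnata, H.~M. Kiah, and V.~L.~P. Pham, ``Deletion correcting codes for efficient DNA synthesis,'' arXiv:2305.07274, 2023.

\bibitem{Tenengolts}
G.~Tenengolts, ``Nonbinary codes, correcting single deletion or insertion,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~5, pp.~766--769, 1984.

\bibitem{LYG}
Y.~Li, W.~Yu, and G.~Ge, ``Minimum synthesis time for single-deletion correcting codes of prescribed size,'' arXiv:2611.13434, 2026.

\bibitem{Levenshtein}
V.~I. Levenshtein, ``Binary codes capable of correcting deletions, insertions, and reversals,'' \emph{Soviet Physics Doklady}, vol.~10, no.~8, pp.~707--710, 1966.

\bibitem{Chee}
Y.~M. Chee, B.~Vu, and V.~K. Vu, ``Varshamov--Tenengolts codes are optimal up to an exponentially small factor,'' arXiv:2612.50189.

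\bibitem{KK}
A.~A. Kulkarni and N.~Kiyavash, ``Nonasymptotic upper bounds for deletion correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~8, pp.~5115--5130, 2013.

\bibitem{NCS}
T.~T. Nguyen, K.~Cai, and P.~H. Siegel, ``A new version of $q$-ary Varshamov--Tenengolts codes with more efficient encoders: The differential VT codes and the differential shifted VT codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024.

\bibitem{Cullina}
D.~Cullina, A.~A. Kulkarni, and N.~Kiyavash, ``Two approaches to the construction of deletion correcting codes: Weight partitioning and optimal colorings,'' arXiv:1211.4056, 2012.

\bibitem{Guichard}
D.~R. Guichard, ``Acyclic graph coloring and the complexity of the star chromatic number,'' \emph{J. Graph Theory}, vol.~17, no.~2, pp.~129--134, 1993.

\bibitem{Phelps}
K.~T. Phelps, ``A general product construction for error correcting codes,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~5, no.~2, pp.~224--228, 1984.

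\bibitem{KP}
G.~A. Kabatyanskii and V.~I. Panchenko, ``Unit sphere packings and coverings of the Hamming space,'' \emph{Probl. Inf. Transm.}, vol.~24, no.~4, pp.~261--272, 1988.

\bibitem{Boyle}
E.~Boyle, I.~Dinur, N.~Gilboa, Y.~Ishai, N.~Keller, and O.~Klein, ``Locality-preserving hashing for shifts with connections to cryptography,'' arXiv:2201.03041, 2022.

\end{thebibliography}
\end{document}
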